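# Positive definite dynamic programs for sequentially ordered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many kernels for sequences are evaluated by filling a table in which each cell is a weighted sum of three neighbours. We determine which symmetric recursions of this kind are positive definite, assuming only that no letter is degenerate. Király and Oberhauser built kernels from ordered products of factors $1+x$ in the tensor algebra. We allow linear fractional factors and prove a converse: on a finite alphabet, every positive definite recursion is a limit of kernels of this form. Positive definiteness on sequences of all lengths thereby reduces to a linear matrix inequality of twice the size of the alphabet.

The known criterion for the global alignment kernel is a special case. We also classify the positive definite three-term schemes for the signature kernel. None of second order has polynomial weights, while the trapezoidal scheme is positive definite on the largest possible range of step sizes.

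## 1. Introduction

**Dynamic programming is the common engine of sequence kernels.** Subsequence kernels, edit kernels, the global alignment kernel, the discrete sequential kernel of Király and Oberhauser [9] and the basic solvers for the signature kernel all compare two sequences by filling a table
$$K_{ij}=w(x_i,y_j)\,K_{i-1,j}+w(y_j,x_i)\,K_{i,j-1}+m(x_i,y_j)\,K_{i-1,j-1}\tag{1.1}$$
and returning its last entry. They differ only in the weights and the boundary values.

**Three difficulties** arise when one wants to know whether such a table is a kernel.

- (A) There is **no common feature map**. In [9], string kernels are special cases of the sequential kernel, but the alignment kernel is reached only by deleting terms.
- (B) Positive definiteness involves **sequences of all lengths**, and the general criteria in the literature are only sufficient.
- (C) **Discretization can destroy it**, even when the kernel being approximated is positive definite.

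We therefore ask: **for which weights is (1.1) positive definite?** The answer addresses each point.

- (A) Ordered products of **linear fractional factors** give a common feature map (Section 3).
- (B) Up to limits **there are no other positive definite recursions**, and this yields a finite test (Sections 4, 5 and 7).
- (C) The positive definite **finite difference schemes** can be listed, and they obey an order barrier (Section 6).

### 1.1. One fraction connects strings, alignments and signatures

The discrete signature of [9] maps increments $x_1,\dots,x_L$ to the product $\prod_i(1+x_i)$. If appending $x$ changes the feature vector from $F$ to $F'$, then $F'-F=F\otimes x$. The inner product of two such identities is a recursion of type (1.1).

The same is true when $F'$ also appears on the right. The rule $F'-F=\frac12(F+F')\otimes x$ gives the trapezoidal scheme for the signature kernel. The rule $F'=(F+F')\otimes\phi(x)$ gives a global alignment kernel. Solving for $F'$ leads in each case to a factor
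$$\beta+\eta\,(1-\gamma)^{-1}$$
with a scalar $\beta$ and vectors $\eta,\gamma$ that depend on the letter.

### 1.2. The converse

The main work is to recover $\eta$ and $\gamma$ from positive definiteness alone. Their existence is a linear matrix inequality. If it fails, convex duality supplies an obstruction, which looks like a Gram matrix of feature vectors. We deform the obstruction until it has a negative eigenvalue, and show that it is still the Gram matrix of actual feature vectors. This contradiction is carried out in Appendix A.

### 1.3. Prior art

**Kernels for sequences.** Convolution kernels [7] and rational kernels [5] give sufficient conditions for positive definiteness. Shin and Kuboyama [16] characterize the mapping kernels that are positive definite for *every* local kernel. Marteau and Gibet [10] study recursions like (1.1) and add a second, regularizing recursion to obtain a kernel.

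The closest results concern the global alignment kernel, where $w=m=k$. Cuturi, Vert, Birkenes and Matsui [6] proved that positive definiteness of $k/(1+k)$ is sufficient. Their geometric series is the case $\beta=0$, $\eta=\gamma$ of our factor. Blondel, Mensch and Vert [3] showed that the Gaussian kernel fails this condition. Tanaka (2026) proved that the condition is also necessary; we know this result through the account of Cho and Jang [4]. Theorem 1 extends the equivalence from this one family to general weights.

**Solvers for the signature kernel.** Salvi, Cass, Foster, Lyons and Yang [14] identified the signature kernel with the solution of a Goursat problem. They proposed an explicit scheme and mentioned the trapezoidal scheme in a remark. We know of no earlier classification of such schemes by positive definiteness.

**Systems and operator theory.** Theorem 1 is in the spirit of the Kalman–Yakubovich–Popov lemma, and the use of convex separation follows Rantzer [12]. Kernels of the form $1/(1-\langle\gamma_x,\gamma_y\rangle)$, and the argument with one positive square in Section 5, come from the theory of complete Pick kernels [1]. Positivity of inner products defined by quadratic relations is studied, for other relations, in [8].

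## 2. Notation for recursions on ordered data

Let $\mathcal X$ be a set of letters and $\mathcal X^+$ the set of finite sequences, including the empty sequence $\emptyset$. A kernel is *positive definite* if all its Gram matrices are positive semidefinite.

For matrices, $\succeq0$ and $\succ0$ mean semidefinite and strictly definite. We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. Submatrices are written $Y[S,S']$, and $\operatorname{diag}Y$ is the diagonal part of $Y$.

**Definition 2.1.** Let $w,m:\mathcal X^2\to\mathbb R$ with $m$ symmetric, and let $\beta:\mathcal X\to\mathbb R$. The *recursion kernel* $K$ on $\mathcal X^+$ is given by $K(\emptyset,\emptyset)=1$ and
$$K(\sigma x,\emptyset)=K(\emptyset,\sigma x)=\beta(x)K(\sigma,\emptyset),$$
$$K(\sigma x,\tau y)=w(x,y)K(\sigma,\tau y)+w(y,x)K(\sigma x,\tau)+m(x,y)K(\sigma,\tau).$$
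Its *centred weights* are
$$a(x,y)=w(x,y)-\beta(x),\qquad c(x,y)=m(x,y)+w(x,y)\beta(y)+w(y,x)\beta(x)-\beta(x)\beta(y).$$

The triples $(\beta,w,m)$ and $(\beta,a,c)$ determine each other. Extend $K$ bilinearly to linear combinations $f,g$ of sequences, and put $U_xf=fx-\beta(x)f$. Expanding both sides shows that Definition 2.1 is equivalent to $K(\emptyset,\emptyset)=1$, $K(U_xf,\emptyset)=K(\emptyset,U_xf)=0$ and
$$K(U_xf,U_yg)=a(x,y)K(f,U_yg)+a(y,x)K(U_xf,g)+c(x,y)K(f,g).\tag{2.1}$$

In particular $c(x,x)=K(x,x)-K(x,\emptyset)^2$, which is nonnegative if $K$ is positive definite. In Sections 4, 5, 7 and Appendix A we exclude the degenerate case of equality.

**Assumption 2.2.** $c(x,x)>0$ for every letter $x$.

**Definition 2.3.** Write $x\to y$ if $a(x,y)\ne0$ or $c(x,y)\neq0$. The *classes* are the strongly connected components of this directed graph. The recursion is *irreducible* if there is only one class.

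## 3. Fractional sequentialization

For a real Hilbert space $\mathcal H$, let $\mathrm T(\mathcal H)$ be the Hilbert sum of the spaces $\mathcal H^{\otimes n}$, $n\ge0$, with the tensor product as multiplication.

**Definition 3.1.** Let $\beta:\mathcal X\to\mathbb R$ and $\eta,\gamma:\mathcal X\to\mathcal H$ with $\|\gamma_x\|<1$. Put
$$\mathfrak S(x_1\cdots x_L)=\prod_{i=1}^L\Big(\beta(x_i)+\eta_{x_i}(1-\gamma_{x_i})^{-1}\Big),\qquad \eta(1-\gamma)^{-1}:=\sum_{n\ge0}\eta\otimes\gamma^{\otimes n}.$$
We call $\langle\mathfrak S(\sigma),\mathfrak S(\tau)\rangle$ a *fractional sequentialization*.

The norms of the terms of the series are summable, so the product lies in $\mathrm T(\mathcal H)$.

**Proposition 3.2.** This kernel is the recursion kernel with boundary weight $\beta$ and centred weights
$$c(x,y)=\frac{\langle\eta_x,\eta_y\rangle}{1-\langle\gamma_x,\gamma_y\rangle},\qquad a(x,y)=\frac{\langle\eta_x,\gamma_y\rangle}{1-\langle\gamma_x,\gamma_y\rangle}.$$

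*Proof.* Extend $\mathfrak S$ linearly. The vector $r=\mathfrak S(U_xf)=\mathfrak S(f)\,\eta_x(1-\gamma_x)^{-1}$ has no component of degree zero, and it satisfies
$$r=\mathfrak S(f)\otimes\eta_x+r\otimes\gamma_x.$$
Take the inner product with the same identity for $r'=\mathfrak S(U_yg)$ and solve for $\langle r,r'\rangle$. The result is (2.1). ∎

**Example 3.3.** The following kernels are fractional sequentializations, whenever the indicated feature map $\phi$ exists.

| kernel | $\beta$ | $w$ | $m$ | factor |
|---|---|---|---|---|
| discrete sequential kernel, $z=\langle x,y\rangle$ | $1$ | $1$ | $z-1$ | $1+x$ |
| edit kernel, $\langle\phi_x,\phi_y\rangle=m+\lambda^2$ | $\lambda$ | $\lambda$ | $m$ | $\lambda+\phi_x$ |
| global alignment, $k>0$, $\langle\phi_x,\phi_y\rangle=\frac{k}{1+k}$ | $0$ | $k$ | $k$ | $\phi_x(1-\phi_x)^{-1}$ |
| trapezoidal scheme, $\Vert x\Vert<2$ | $1$ | $\frac{1+z/4}{1-z/4}$ | $-1$ | $(1+\frac x2)(1-\frac x2)^{-1}$ |

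For orthonormal letters, the first row is the all-subsequences string kernel.

## 4. The positive definite recursions

The weights in Proposition 3.2 become inner products after multiplication by $N=1-\langle\gamma_x,\gamma_y\rangle$. This suggests taking $N$ as the unknown.

**Definition 4.1.** On a finite alphabet put $c_t=c+tI$. We call $t\ge0$ *feasible* if some symmetric matrix $N$ satisfies
$$\Lambda_t(N):=\begin{pmatrix}N\circ c_t&N\circ a\\(N\circ a)^\top&J-N\end{pmatrix}\succ0.$$

**Definition 4.2.** On any alphabet, a *certificate* for $(a,c)$ is a symmetric function $N$ with $N(x,x)>0$ such that
$$\sum_{x,y}N(x,y)\big[c(x,y)u_xu_y+2a(x,y)u_xv_y-v_xv_y\big]\ge0\tag{4.1}$$
for all finitely supported real $u,v$ with $\sum_xv_x=0$.

**Theorem 1.** Under Assumption 2.2, the following are equivalent.

1. $K$ is positive definite on $\mathcal X^+$.
2. On every finite subset of $\mathcal X$, every $t>0$ is feasible.
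3. For every finite $\mathcal Y\subseteq\mathcal X$, the restriction of $K$ to $\mathcal Y^+$ is a pointwise limit of fractional sequentializations.

The next two conditions are equivalent to each other and imply (1). For irreducible recursions all five are equivalent.

4. There is a certificate for $(a,c)$.
5. There are maps $h:\mathcal X\to(0,\infty)$, $\alpha:\mathcal X\to\mathbb R$ and $\eta,\zeta:\mathcal X\to\mathcal H$, for some Hilbert space $\mathcal H$, such that
$$c(x,y)=\frac{\langle\eta_x,\eta_y\rangle}{N(x,y)},\qquad a(x,y)=\frac{\alpha_x+\langle\eta_x,\zeta_y\rangle}{N(x,y)},\qquad N(x,y)=h_x+h_y+\tfrac12\|\zeta_x-\zeta_y\|^2.\tag{4.2}$$

We first collect the elementary properties of feasibility and of certificates.

**Lemma 4.3.** Let $\mathcal X$ be finite.

(i) If $\Lambda_t(N)\succ0$, then $N$ is a certificate for $(a,c_t)$. The recursion with $m+tI$ in place of $m$ is then a fractional sequentialization.

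(ii) The feasible $t$ form a nonempty, open, upward closed subset of $[0,\infty)$.

(iii) If $t$ is not feasible, there is an *obstruction*: a matrix $\Gamma=\begin{pmatrix}P&Q\\Q^\top&R\end{pmatrix}\succeq0$ with $P\neq0$ and
$$R=c_t\circ P+a\circ Q+(a\circ Q)^\top,\qquad \mathbf 1^\top R\,\mathbf 1=0.\tag{4.3}$$

*Proof.* (i) The upper left block gives $N_{xx}>0$. The term $J$ contributes nothing when $\sum v_x=0$, so (4.1) holds. Write $\Lambda_t(N)$ as the Gram matrix of vectors $(\eta_x)$ and $(\gamma_x)$. Then $\|\gamma_x\|^2=1-N_{xx}<1$, and Proposition 3.2 applies.

(ii) Openness and upward closure follow from the definition and $N_{xx}>0$. The matrix $N=J-\frac12I$ works for large $t$.

(iii) Replace $J$ by $\mu J$ in $\Lambda_t(N)$. As $N$ and $\mu$ vary, these matrices form a linear space. A strictly definite member would have $\mu>N_{xx}>0$, and dividing it by $\mu$ would make $t$ feasible. So the space misses the open cone of strictly definite matrices. By separation it is orthogonal to some nonzero $\Gamma\succeq0$. Orthogonality for all $N$ and $\mu$ is (4.3). If $P=0$, then $Q=0$ and hence $R=0$, which is excluded. ∎

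**Lemma 4.4.**

(i) $N$ is a certificate for $(a,c)$ if and only if (4.2) holds for some $h,\alpha,\eta,\zeta$.

(ii) Fix a directed path from $x$ to $y$ and a number $t_1\ge0$. There is a constant $M$ such that every certificate $N$ for $(a,c_t)$, with $0\le t\le t_1$ and defined on a set containing the path, satisfies
$$\tfrac12N(y,y)\le N(x,y)\le M\,N(x,x).$$

*Proof.* (i) Under (4.2), the left side of (4.1) equals $\|\sum u_x\eta_x+\sum v_x\zeta_x\|^2$. Conversely, (4.1) defines a semi-inner product on the admissible pairs $(u,v)$. Fix a letter $x_0$, and let $\eta_x$ and $\zeta_x$ be the classes of $(e_x,0)$ and $(0,e_x-e_{x_0})$. Then (4.2) holds with $h_x=N(x,x)/2$ and $\alpha_x=N(x,x_0)a(x,x_0)$.

(ii) By (i),
$$\|\zeta_x-\zeta_y\|^2=2N_{xy}-N_{xx}-N_{yy}.$$
Thus $N_{yy}$ and $\|\zeta_x-\zeta_y\|^2$ are both at most $2N_{xy}$. Suppose first that $x\to y$ and $x\neq y$, and put $q=N_{xy}/N_{xx}$. Cauchy–Schwarz for $\langle\eta_x,\eta_y\rangle$ and for $\langle\eta_x,\zeta_y-\zeta_x\rangle$ gives
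$$c(x,y)^2q^2\le 2c_t(x,x)c_t(y,y)\,q,\qquad\big(a(x,y)q-a(x,x)\big)^2\le2c_t(x,x)\,q.$$
One of $c(x,y)$ and $a(x,y)$ is nonzero, so $q$ is bounded.

Along a longer path, iteration and the triangle inequality bound $N_{yy}$ and $\|\zeta_x-\zeta_y\|^2$ by multiples of $N_{xx}$. The same then holds for $N_{xy}$. ∎

The substance of Theorem 1 is the following statement.

**Proposition 4.5.** If $\mathcal X$ is finite and $K$ is positive definite, then every $t>0$ is feasible.

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Proposition 4.5 gives (1)⇒(2). Lemma 4.3(i) with $t\downarrow0$ gives (2)⇒(3), and (3)⇒(1) is immediate. Lemma 4.4(i) gives (4)⇔(5).

For (4)⇒(2), suppose some $t>0$ is not feasible on a finite subset. Write the obstruction as the Gram matrix of vectors $(p_x)$ and $(r_x)$, so that $\sum r_x=0$. Apply (4.1) to each coordinate of these vectors and add. By (4.3),
$$0\le\sum_{x,y}N_{xy}\,(c\circ P+2a\circ Q-R)_{xy}=-t\sum_xN_{xx}P_{xx}<0,$$
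a contradiction.

Finally, let the recursion be irreducible and assume (2). Fix $x_0$. For each finite $\mathcal Y\ni x_0$ and $t\in(0,1]$, take a certificate for $(a,c_t)$ on $\mathcal Y$, scaled so that $N(x_0,x_0)=1$. By Lemma 4.4(ii), each entry is bounded, and each diagonal entry is bounded away from zero, once $\mathcal Y$ is large enough. A pointwise cluster point as $\mathcal Y\uparrow\mathcal X$ and $t\downarrow0$ is a certificate for $(a,c)$. ∎

**Remark 4.6.** The limit in (3) cannot be omitted. Take $\beta=0$, $c\equiv1$ and $a(x,y)=\alpha_x$ with $\alpha$ non-constant. Then $N\equiv1$ is a certificate. In a product representation all letters would have the same factor, because $c$ is constant. But $K(yx,y)=\alpha_x$ depends on $x$.

## 5. Alignment kernels seen via certificates

We use two standard facts.

- If $N>0$ is conditionally negative definite, then $1/N=\int_0^\infty e^{-sN}\,ds$ is positive definite [2].
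- A function $f$ is a multiplier of norm at most one of the reproducing kernel Hilbert space (RKHS) of $c$ if and only if $(1-f(x)f(y))\,c(x,y)$ is positive definite [1].

### 5.1. The global alignment kernel

Let $\beta=0$ and $w=m=k$ with $k>0$ symmetric, so that $a=c=k$. If $K$ is positive definite, it has a certificate $N$.

Taking $v=0$ in (4.1) shows that $Nk$ is positive definite. Taking $u=-v$ shows that $N(1+k)$ is conditionally negative definite. Hence
$$\frac{k}{1+k}=Nk\cdot\frac1{N(1+k)}$$
is positive definite. The converse is the third row of Example 3.3. This recovers the criterion of [6] and Tanaka.

### 5.2. Other step patterns

Time warping needs gap weights that depend on both sequences. The next result shows that the match weight alone can rule this out.

**Corollary 5.1.** Let the recursion be irreducible, and let $c$ be a positive definite kernel whose RKHS has only constant multipliers. Then $K$ is positive definite if and only if $w(x,y)$ does not depend on $y$.

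*Proof.* If $w(x,y)$ does not depend on $y$, then $N\equiv1$ is a certificate.

Conversely, let $N$ be a certificate and fix $x_0$. The quadratic form of $N$ is nonpositive on the hyperplane $\sum v_x=0$ and positive at $e_{x_0}$. It is therefore nonpositive on the $N$-orthogonal complement of $e_{x_0}$. In other words, the kernel
$$\Pi(x,y)=1-\frac{N(x,y)N(x_0,x_0)}{N(x,x_0)N(x_0,y)}$$
is positive definite. So is $(1-\Pi)c$, because $Nc$ is.

For $f$ in the unit ball of the RKHS of $\Pi$, the kernel
$$(1-f\otimes f)\,c=(1-\Pi)\,c+(\Pi-f\otimes f)\,c$$
is positive definite. Thus $f$ is a multiplier, hence constant. It vanishes at $x_0$, so $f=0$.

It follows that $\Pi=0$, so $N(x,y)=\omega_x\omega_y$ for some function $\omega$. Now $\|\zeta_x-\zeta_y\|^2=-(\omega_x-\omega_y)^2$, so $\zeta$ and $N$ are constant. By (4.2), $a(x,y)$ does not depend on $y$. ∎

**Corollary 5.2.** Let $\mathcal X=\mathbb R^d$, $\beta=0$ and $m(x,y)=\mu e^{-\theta|x-y|^2}$ with $\mu,\theta>0$. Then $K$ is positive definite if and only if $w(x,y)$ does not depend on $y$.

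*Proof.* Here $c=m$. Functions in the Gaussian RKHS extend to entire functions on $\mathbb C^d$, and evaluation at each complex point is bounded [17]. Let $f$ be a multiplier of norm at most one, and put $g=c(\cdot,0)$, which has no complex zeros. Then $f=(fg)/g$ is entire. The functions $f^ng$ are bounded in norm, so $|f|\le1$ on $\mathbb C^d$. By Liouville's theorem $f$ is constant, and Corollary 5.1 applies. ∎

So no reweighting of the three steps repairs soft time warping with squared Euclidean cost. For Gaussian $k$, every choice $w=\lambda k^p$, $m=\mu k^q$ with positive parameters is indefinite. This includes the symmetric pattern of Sakoe and Chiba [13], where $p=1$ and $q=2$.

**Example 5.3.** The same pattern is positive definite for the Cauchy kernel $k(x,y)=1/(1+|x-y|^2)$, for all $\lambda,\mu>0$. Indeed $N=1/k$ is conditionally negative definite, $Na=\lambda$ is constant, and $Nc=\mu k$ is positive definite. So $N$ is a certificate.

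## 6. Discretizing the signature kernel

In this section the letters are increments of paths in a Hilbert space. For paths lifted by a static kernel, their inner products are the second differences of that kernel, as in [9].

**Definition 6.1.** Fix $0<\rho<\infty$. A *scheme* is a recursion
$$K_{ij}=A(z)\,(K_{i-1,j}+K_{i,j-1})-B(z)\,K_{i-1,j-1},\qquad z=\langle x_i,y_j\rangle,\qquad K_{i0}=K_{0j}=1,$$
where $A$ and $B$ are continuous on $(-\rho,\rho)$. Its centred weights $a=A-1$ and $c=2A-B-1$ are required to satisfy
$$a(z)=\vartheta z+o(z),\qquad c(z)=z+o(z)$$
for some $\vartheta\in\mathbb R$. The scheme is *positive definite* if $K$ is so on the alphabet $\{x\in\ell^2:\|x\|^2<\rho\}$. It is of *second order* if $\vartheta=\frac12$.

To explain the last term, let $A$ and $B$ be smooth and insert a solution of $u_{st}=\kappa u$ on a cell of side $\epsilon$. The residual is $(\frac12-\vartheta)\kappa\epsilon^3(u_s+u_t)+O(\epsilon^4)$.

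**Theorem 2.** A scheme is positive definite if and only if
$$c=\frac{E}{1-G},\qquad a=\frac{F}{1-G},$$
where $E=\sum_{n\ge1}e_nz^n$, $F=\sum_{n\ge1}f_nz^n$ and $G=\sum_{n\ge1}g_nz^n$ converge on $(-\rho,\rho)$, satisfy $G<1$ on $[0,\rho)$, and have
$$\begin{pmatrix}e_n&f_n\\f_n&g_n\end{pmatrix}\succeq0\qquad\text{for all }n.$$

*Proof.* For sufficiency, write the $n$-th matrix as the Gram matrix of $u_n,v_n\in\mathbb R^2$. Apply Proposition 3.2 with $\eta_x=\bigoplus_n u_n\otimes x^{\otimes n}$ and $\gamma_x=\bigoplus_n v_n\otimes x^{\otimes n}$. Necessity is proved in Appendix B. ∎

**Corollary 6.2 (Order barrier).**

(i) If a scheme is positive definite and $A,B$ extend to entire functions, then $A\equiv1$. In particular, no second order scheme with polynomial weights is positive definite, however small $\rho$ is.

(ii) A positive definite second order scheme has $\rho\le4$. If $\rho=4$, then $A(z)=(1+z/4)/(1-z/4)$.

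(iii) The trapezoidal scheme, with this $A$ and $B=1$, is of second order and positive definite with $\rho=4$.

*Proof.* We have $e_1=1$ and $f_1=\vartheta$.

(i) If some $g_n>0$, then the coefficient of $z^{1+nj}$ in $c=E\sum_jG^j$ is at least $g_n^j$, so $c$ is not entire. Hence $G=0$, which forces $F=0$.

(ii) We have $g_1\ge\vartheta^2=\frac14$ and $\sum_n g_n\rho^n\le1$, so $\rho\le4$. Equality forces $G=z/4$, and then $F=z/2$.

(iii) Take $E=z$, $F=z/2$ and $G=z/4$. ∎

**Remark 6.3.** The explicit scheme of [14] has $A=1+z/2$ and $B=1$, so it is indefinite. For this scheme the failure can be seen directly. If $\sigma=(x,-x)$ and $z=\|x\|^2>0$, then
$$K(\sigma,\sigma)=1-z^2-\tfrac12z^3<1=K(\sigma,\emptyset)^2.$$
Part (i) shows that no polynomial correction of higher degree can repair it.

The trapezoidal scheme fills the same single table. For a Gaussian static kernel $k$ with $k(x,x)=1$, every lifted increment has squared norm $2-2k<2$. The trapezoidal scheme then gives a positive definite kernel on all data, at any sampling rate.

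## 7. Deciding positive definiteness

Let the alphabet be finite and the weights rational. Condition (2) of Theorem 1 is a first-order sentence over the reals, so positive definiteness is decidable. For an irreducible recursion it is a single semidefinite feasibility problem: inequality (4.1), of size $2|\mathcal X|-1$, together with $N(x,x)\ge1$.

This test cannot be replaced by inspecting short sequences.

**Proposition 7.1.** For every $L$ there is a recursion on two letters that is positive definite on the sequences of length at most $L$, but not on all sequences.

*Proof.* Take letters $x,y$ and put $\beta=0$, $m=I$, $w(x,x)=w(y,y)=0$ and $w(x,y)=w(y,x)=s>0$. Setting $v=(1,-1)$ in (4.1) and minimizing over $u$ gives
$$2N_{xy}\ \ge\ N_{xx}+N_{yy}+s^2N_{xy}^2\big(N_{xx}^{-1}+N_{yy}^{-1}\big)\ \ge\ 4sN_{xy}.$$
By Theorem 1, $K$ is indefinite for $s>\frac12$.

At $s=\frac12$ it is the fractional sequentialization with $\eta_x=\gamma_y=e_1/\sqrt2$ and $\eta_y=\gamma_x=e_2/\sqrt2$. The features of distinct sequences are linearly independent, since their terms of lowest degree are multiples of distinct basis tensors. So the Gram matrix of the sequences of length at most $L$ is strictly definite. It remains so for slightly larger $s$. ∎

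**Remark 7.2.** The restriction to one scalar table is essential. Let $p(\sigma)$ be the acceptance probability of a rational probabilistic automaton, and let $\theta$ be rational. A table with vector entries computes the diagonal kernel $1_{\sigma=\tau}\,(\theta-p(\sigma))$. This kernel is positive definite exactly when no word has $p(\sigma)>\theta$, and that question is undecidable [11].

## Appendix A. Proof of Proposition 4.5

Let $\mathcal X$ be finite and $K$ positive definite. Suppose some $t>0$ is not feasible. By Lemma 4.3 there is a largest such value $t_*>0$, with an obstruction $\Gamma$.

If $P_{xx}=0$, then $Q_{xx}=0$ and, by (4.3), $R_{xx}=0$. Both rows of $\Gamma$ belonging to $x$ then vanish. Delete all such letters. The kernel stays positive definite, every $t>t_*$ stays feasible, and $\Gamma$ stays an obstruction. So we may assume that
$$P_{xx}>0\quad\text{for all }x.$$
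Classes refer to the remaining alphabet. For each $t>t_*$ fix $N_t$ with $\Lambda_t(N_t)\succ0$.

For a square matrix $C$, define a linear map on symmetric matrices by
$$\mathcal D^t_C(Y)=Y-c_t\circ(CYC^\top)-a\circ(CY)-\big(a\circ(CY)\big)^\top.$$
We use the same notation on sub-alphabets, and write $N\circ\mathcal D$ for the map $Y\mapsto N\circ\mathcal D(Y)$. A linear map on symmetric matrices is *positive* if it preserves semidefiniteness.

Put $R_\lambda=R+\lambda I$. For a class $S$, let $\bar S\supseteq S$ be the set of letters reachable from $S$. Define the rows of $C_\lambda$ indexed by $S$ by
$$C_\lambda[S,\bar S]=Q[S,\bar S]\;R_\lambda[\bar S,\bar S]^{-1},$$
with zeros outside $\bar S$. Let $\Sigma_\lambda$ be block diagonal, with the blocks $(P-C_\lambda R_\lambda C_\lambda^\top)[S,S]$.

**Lemma A.1.** The matrices $C_\lambda$ and $\Sigma_\lambda$ are rational in $\lambda$ and extend regularly to an interval $(-\varepsilon,\infty)$. We have $C_\lambda\to0$ as $\lambda\to\infty$, and $\Sigma_\lambda\succeq0$ for $\lambda\geq0$. For all $t$ and all $\lambda>-\varepsilon$,
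$$\mathcal D^t_{C_\lambda}(R_\lambda)=\lambda I+(t_*-t)\operatorname{diag}P+c_t\circ\Sigma_\lambda.\tag{A.1}$$

*Proof.* Since $\Gamma\succeq0$, the matrix $Q[S,\bar S]$ vanishes on the kernel of $R[\bar S,\bar S]$. So there is no pole at $\lambda=0$. For $\lambda>0$, the blocks of $\Sigma_\lambda$ are Schur complements in semidefinite matrices. The case $\lambda=0$ follows by continuity.

By construction, $(C_\lambda R_\lambda)[S,\bar S]=Q[S,\bar S]$. If $x\in S$ and $a(x,y)\neq0$, then $y\in\bar S$. Hence $a\circ(C_\lambda R_\lambda)=a\circ Q$.

The matrix $c_t$ is symmetric, so it vanishes between different classes. Hence $c_t\circ(C_\lambda R_\lambda C_\lambda^\top)=c_t\circ(P-\Sigma_\lambda)$. Substituting these two identities and (4.3), taken at $t_*$, gives (A.1). ∎

**Lemma A.2.** Let $S$ be a class, $\lambda\ge0$ and $C=C_\lambda[S,S]$. If $Y\succeq0$ and $\mathcal D^0_C(Y)=0$, then $Y=0$.

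*Proof.* **Step 1: a positive map.** Let $t>t_*$, and let $C'$ be any square matrix. Write $\Lambda_t(N_t)$ as the Gram matrix of $(\eta_x),(\gamma_x)$, and put
$$\Phi=\mathrm{id}-N_t\circ\mathcal D^t_{C'}.$$
If $Y'$ is the Gram matrix of $(r_x)$ and $p=C'r$, then $\Phi(Y')$ is the Gram matrix of the vectors $p_x\otimes\eta_x+r_x\otimes\gamma_x$. So $\Phi$ is positive. Consequently
$$\exp(-s\,N_t\circ\mathcal D^t_{C'})=e^{-s}e^{s\Phi}$$
is positive for $s\ge0$. The same holds on the sub-alphabet $S$.

**Step 2: a spectral bound.** Fix $\lambda>0$, and take $C'=C_\lambda$. For $t>t_*$ close to $t_*$, the diagonal matrix $\lambda I+(t_*-t)\operatorname{diag}P$ is semidefinite. By (A.1) and the Schur product theorem,
$$N_t\circ\mathcal D^t_{C_\lambda}(R_\lambda)\succeq0,\qquad\text{that is,}\qquad\Phi(R_\lambda)\preceq R_\lambda.$$
Since $R_\lambda\succ0$ and $\Phi$ is positive, the powers of $\Phi$ are bounded. So all eigenvalues of $N_t\circ\mathcal D^t_{C_\lambda}$ have nonnegative real part.

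The $(x,y)$ entry of $\mathcal D^t_{C_\lambda}(Y')$ involves only entries $Y'_{x'y'}$ with $x'$ reachable from $x$ and $y'$ reachable from $y$. The map is therefore block triangular when entries are grouped by unordered pairs of classes. Its diagonal block for the pair $\{S,S\}$ is $\mathcal D^t_{C_\lambda[S,S]}$. Hence the eigenvalues of $N_t[S,S]\circ\mathcal D^t_{C_\lambda[S,S]}$ also have nonnegative real part.

**Step 3: passing to $t_*$.** Fix $x_0\in S$. By Lemma 4.4(ii), the matrices $N_t[S,S]/N_t(x_0,x_0)$ converge along some sequence $t\downarrow t_*$ to a matrix $N_*$ with positive diagonal. Put
$$\mathcal G_\lambda=N_*\circ\mathcal D^{t_*}_{C_\lambda[S,S]}.$$
By Step 1, $e^{-s\mathcal G_\lambda}$ is positive for all $s,\lambda\ge0$. By Step 2, the eigenvalues of $\mathcal G_\lambda$ have nonnegative real part for $\lambda>0$. By continuity this also holds for $\lambda=0$. Thus $e^{-s\mathcal G_\lambda}$ grows at most polynomially in $s$.

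**Step 4: conclusion.** Let $Y$ be as in the statement, and put $Z=CYC^\top$. Then
$$-\mathcal G_\lambda Y=t_*\operatorname{diag}(N_*\circ Z).$$
If $Z_{xx}=0$, then $(CY)_{xx}=0$ by Cauchy–Schwarz, and $\mathcal D^0_C(Y)=0$ gives $Y_{xx}=0$. So $Y$ is supported on the indices where the displayed diagonal matrix is positive. Hence $-\mathcal G_\lambda Y\succeq\kappa Y$ for some $\kappa>0$.

It follows that
$$\frac{d}{ds}\big(e^{-\kappa s}e^{-s\mathcal G_\lambda}Y\big)=e^{-\kappa s}e^{-s\mathcal G_\lambda}(-\mathcal G_\lambda Y-\kappa Y)\succeq0.$$
Therefore $e^{-s\mathcal G_\lambda}Y\succeq e^{\kappa s}Y$ for all $s\geq0$. By Step 3 this forces $Y=0$. ∎

We now use the positive definiteness of $K$. Let $\mathcal K$ be the Hilbert space obtained from linear combinations of sequences with the semi-inner product $K$. Let $\Omega$ be the unit vector given by $\emptyset$. By (2.1),
$$\|U_xf\|^2\le2|a(x,x)|\,\|f\|\,\|U_xf\|+c(x,x)\|f\|^2.$$
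So each $U_x$ extends to a bounded operator on $\mathcal K$. Its range is orthogonal to $\Omega$, and (2.1) holds on all of $\mathcal K$.

Let $\mathbf U$ act on $\mathcal K^{\mathcal X}$ by $(\mathbf Up)_x=U_xp_x$. Given $p\in\mathcal K^{\mathcal X}$ and a matrix $C$, put
$$r=\mathbf Up,\qquad\pi=(1-C\mathbf U)p,\qquad W_{xy}=\langle\pi_x,r_y\rangle.$$
Substituting $p=Cr+\pi$ into (2.1) gives
$$\mathcal D^0_C(\operatorname{Gram}r)=c\circ\big(\operatorname{Gram}\pi+WC^\top+CW^\top\big)+a\circ W+(a\circ W)^\top.\tag{A.2}$$
The same identity holds on any sub-alphabet.

**Lemma A.3.** After decreasing $\varepsilon$, the operator $1-C_\lambda\mathbf U$ is invertible for all $\lambda>-\varepsilon$.

*Proof.* Fix a class $S$ and $\lambda\ge0$, and let $C=C_\lambda[S,S]$. We claim that $1-C\mathbf U$ is bounded below on $\mathcal K^S$.

Otherwise there are unit vectors $p^n$ with $\pi^n\to0$. Along a subsequence, $\operatorname{Gram}r^n$ converges to some $Y\succeq0$, and (A.2) gives $\mathcal D^0_C(Y)=0$. But
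$$\operatorname{tr}(CYC^\top)=\lim_n\|p^n-\pi^n\|^2=1,$$
which contradicts Lemma A.2.

These operators form a norm-continuous family on $\lambda\in[0,\infty]$, equal to the identity at $\infty$. The set of $\lambda$ where the operator is invertible is open. It is also closed, because a norm limit of invertible operators that is bounded below is invertible. So the operator is invertible for every $\lambda\ge0$.

The full operator $1-C_\lambda\mathbf U$ is block triangular with these diagonal blocks. It is therefore invertible for $\lambda\ge0$, and by openness for small negative $\lambda$. ∎

*Proof of Proposition 4.5.* By (A.1) with $t=0$,
$$\mathcal D^0_{C_\lambda}(R_\lambda)=c\circ\Xi_\lambda,\qquad\Xi_\lambda=\Sigma_\lambda+\operatorname{diag}\Big(\frac{\lambda+t_*P_{xx}}{c(x,x)}\Big)_{x\in\mathcal X}.$$
We have $\Xi_0\succ0$, and hence $\Xi_\lambda\succ0$ for small $|\lambda|$.

The determinant of $\mathcal D^0_{C_\lambda}$ is rational in $\lambda$ and tends to $1$ at infinity, so it has finitely many zeros. We can therefore fix $\lambda\in(-\varepsilon,0)$ such that $\Xi_\lambda\succ0$ and $\mathcal D^0_{C_\lambda}$ is injective.

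Write $\Xi_\lambda=\sum_j\xi^j(\xi^j)^\top$ with $\xi^j\in\mathbb R^{\mathcal X}$. By Lemma A.3 we can solve
$$(1-C_\lambda\mathbf U)\,p^j=(\xi^j_x\,\Omega)_{x\in\mathcal X}.$$
For these vectors $W=0$ in (A.2), because $\Omega$ is orthogonal to the range of every $U_y$. So the semidefinite matrix $Y=\sum_j\operatorname{Gram}(\mathbf Up^j)$ satisfies $\mathcal D^0_{C_\lambda}(Y)=c\circ\Xi_\lambda$.

Injectivity gives $Y=R_\lambda$. But $\mathbf 1^\top R_\lambda\mathbf 1=\lambda|\mathcal X|<0$, which is a contradiction. ∎

## Appendix B. Proof of necessity in Theorem 2

We use Schoenberg's theorem [15]. If $f$ is continuous on $[-r,r]$ and $f(\langle x,y\rangle)$ is positive definite on the sphere $\|x\|^2=r$ in $\ell^2$, then $f(z)=\sum_{n\ge0}b_nz^n$ on $[-r,r]$ with all $b_n\ge0$.

Let the scheme be positive definite and fix $0<r<\rho$. The kernel $c(\langle x,y\rangle)=K(U_x\emptyset,U_y\emptyset)$ is positive definite, so $|c(z)|\le c(r)$ for $|z|\le r$. As $c$ is not identically zero near $0$, we get $c(r)>0$.

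By continuity, $c>0$ near $r$. On the sphere $\|x\|^2=r$ in $\mathbb R^d$, $d\ge2$, the recursion therefore satisfies Assumption 2.2 and is irreducible. By Theorem 1 it has a certificate.

**Certificates on spheres are continuous.** For $y$ near $x$, the representation (4.2) gives
$$\tfrac12(N_{xx}+N_{yy})\le N_{xy}\le\frac{c(r)}{c(\langle x,y\rangle)}\sqrt{N_{xx}N_{yy}}.$$
As $y\to x$, this forces $N_{yy}\to N_{xx}$ and $N_{xy}\to N_{xx}$. So $h$ and $\zeta$ are continuous, and hence so is $N$.

**An invariant certificate.** Condition (4.1) is linear in $N$, so we may average over the orthogonal group. This gives a certificate $N_d(\langle x,y\rangle)$, which we scale so that $N_d(r)=1$.

Lemma 4.4(ii), applied on a great circle, bounds each value $N_d(z)$ independently of $d$. A pointwise cluster point $N$ as $d\to\infty$ is a certificate on the sphere in $\ell^2$. It is continuous by the previous paragraph. Since $N(0)\ge N(r)>0$, we may rescale so that $N(0)=1$.

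**Removing the constraint on $v$.** Take finitely many points of the sphere with arbitrary weights $(u_x,v_x)$, and put $V=\sum v_x$. Add $n$ further points, orthogonal to each other and to the given ones, each with weights $(0,-V/n)$.

Now (4.1) applies. Since $a(0)=0$ and $N(0)=1$, the new points contribute $V^2+O(1/n)$. Letting $n\to\infty$ shows that the matrix-valued kernel
$$\begin{pmatrix}E&F\\F&G\end{pmatrix}:=\begin{pmatrix}Nc&Na\\Na&1-N\end{pmatrix}$$
is positive definite on the sphere.

Apply Schoenberg's theorem to $u^2E+2uvF+v^2G$ for each $(u,v)\in\mathbb R^2$. It follows that $E$, $F$ and $G$ are power series on $[-r,r]$ with semidefinite coefficient matrices. They vanish at $0$, and $G(r)=1-N(r)<1$.

**Letting $r\uparrow\rho$.** For $0<r'\le r$ we have $G(r')\le r'/r$ and $E(r')\le c(r')$. These inequalities bound $g_n$ and $e_n$, and hence $|f_n|\le\sqrt{e_ng_n}$. Along a subsequence of radii, the three series therefore converge coefficientwise and locally uniformly on $(-\rho,\rho)$.

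The limits have semidefinite coefficient matrices and satisfy $E=(1-G)c$ and $F=(1-G)a$. Finally, $|G(z)|\le|z|/\rho<1$ on $(-\rho,\rho)$. ∎

## References

[1] J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces.* AMS, 2002.

[2] C. Berg, J. P. R. Christensen and P. Ressel. *Harmonic Analysis on Semigroups.* Springer, 1984.

[3] M. Blondel, A. Mensch and J.-P. Vert. Differentiable divergences between time series. *AISTATS*, 2021.

[4] Y. Cho and J. Jang. Better than a perfect match? When soft-DTW divergences reward distortion. arXiv:2612.28056, 2026. Tanaka's result is described in Section 8.

[5] C. Cortes, P. Haffner and M. Mohri. Rational kernels: theory and algorithms. *JMLR* 5, 2004.

[6] M. Cuturi, J.-P. Vert, Ø. Birkenes and T. Matsui. A kernel for time series based on global alignments. *ICASSP*, 2007.

[7] D. Haussler. Convolution kernels on discrete structures. Technical report, UC Santa Cruz, 1999.

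[8] P. E. T. Jørgensen, L. M. Schmitt and R. F. Werner. Positive representations of general commutation relations allowing Wick ordering. *J. Funct. Anal.* 134, 1995.

[9] F. J. Király and H. Oberhauser. Kernels for sequentially ordered data. arXiv:1601.08169, 2016.

[10] P.-F. Marteau and S. Gibet. On recursive edit distance kernels with application to time series classification. *IEEE Trans. Neural Netw. Learn. Syst.* 26, 2015.

[11] A. Paz. *Introduction to Probabilistic Automata.* Academic Press, 1971.

[12] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters* 28, 1996.

[13] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. Acoust. Speech Signal Process.* 26, 1978.

[14] C. Salvi, T. Cass, J. Foster, T. Lyons and W. Yang. The signature kernel is the solution of a Goursat PDE. *SIAM J. Math. Data Sci.* 3, 2021.

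[15] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.

[16] K. Shin and T. Kuboyama. A generalization of Haussler's convolution kernel: mapping kernel. *ICML*, 2008.

[17] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.
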